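\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{theo}[lem]{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[lem]{Remark}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\dist}{dist}

\title{Large-degree limits of the complex\\ best rank-one approximation ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the minimal ratio of the spectral and Frobenius norms of a complex (partially) symmetric tensor, divided by its integral lower bound, converges when the dimensions are fixed and all degrees tend to infinity. The limit depends on the format only through the dimension $D$ of the projective variety of rank-one tensors. For binary forms of degree $d$ the minimal ratio is asymptotic to $c/\sqrt d$ with $1.179<c<1.210$. For systems of $r$ forms the limit exceeds one by an amount exponentially small in $r^{1/D}$, and we bound the exponent in terms of sphere packings in $\bbR^{2D}$. For $D=4$ and $D=12$ we determine the exponent, which is attained by the $E_8$ and Leech lattices.
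\end{abstract}

\section{Introduction}

Greedy methods compress a tensor by removing one rank-one term at a time, and their guaranteed speed depends on how much a single term can capture. Write $\|T\|$ for the \emph{Frobenius norm} of a complex tensor $T$. Its \emph{spectral norm} $\|T\|_\infty$ is the largest value of $|\langle T,X\rangle|$ over rank-one tensors $X$ with $\|X\|=1$. The squared distance from $T$ to the rank-one tensors is $\|T\|^2-\|T\|_\infty^2$, so the worst case in a space $V$ is described by Qi's \emph{best rank-one approximation ratio} \cite{Qi},
\[
\cA(V)\ :=\ \min_{0\neq T\in V}\frac{\|T\|_\infty}{\|T\|}.
\]

For $\bd=(d_1,\dots,d_m)$ and $\bn=(n_1,\dots,n_m)$ with all $n_j\geq2$, put
\[
V_{\bd,\bn}:=\bigotimes_{j=1}^m\Sym^{d_j}(\bbC^{n_j}),\qquad
N:=\prod_{j=1}^m\binom{d_j+n_j-1}{d_j},\qquad
D:=\sum_{j=1}^m(n_j-1).
\]
Thus $N$ is the dimension of $V_{\bd,\bn}$, and $D$ is the dimension of its projective variety of rank-one tensors. Kozhasov and Tonelli-Cueto \cite[Thm.~1.4]{KT} proved that, if all $d_j\geq 2$ and $\max_j d_j\geq3$, then
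\begin{equation}\label{eq:KT}
1\ \leq\ N\cA(V_{\bd,\bn})^2\ \leq\ 100\Big(\sum_{j=1}^m n_j\Big)\ln\big(m\max_j d_j\big).
\end{equation}
The lower bound compares the maximum of a polynomial with its quadratic mean, and the upper bound comes from a Gaussian tensor. Neither argument uses much about the format. We ask whether this is also true of the extremal tensors. \emph{Does the middle term of \eqref{eq:KT} have a limit as the degrees grow, and how much of the format does the limit remember?}

\subsection{Partially symmetric tensors}

The middle term of \eqref{eq:KT} is known to be bounded for fixed $\bn$. For $m=1$, the polynomials of Ryll and Wojtaszczyk \cite{RW} give the bound $4^n/\pi$, and their products handle any $m$. We are not aware of an earlier proof of convergence, even for binary forms.

We treat the slightly larger spaces $V_{\bd,\bn}\otimes\bbC^r$, whose elements are systems of $r$ multi-homogeneous forms. For an entire map $F:\bbC^D\to\bbC^r$ let
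\[
Q_F(z)\ :=\ |F(z)|^2e^{-\pi|z|^2},
\]
where $|\cdot|$ is the Euclidean norm. Let $\cF_{D,r}$ be the set of those $F$ with $Q_F\leq1$ everywhere. Define $\rho_{D,r}$ by
\begin{equation}\label{eq:rho}
\frac1{\rho_{D,r}}\ :=\ \lim_{R\to\infty}\ \max_{F\in\cF_{D,r}}\ \frac1{\operatorname{vol}B_R}\int_{B_R}Q_F(z)\dd z,
\end{equation}
where $B_R\subset\bbC^D$ is the ball of radius $R$ about the origin. This limit exists by Lemma~\ref{lem:average}.

\begin{theo}\label{thm:limit}
Fix $m,r\geq1$ and $n_1,\dots,n_m\geq2$. Then $1<\rho_{D,r}<\infty$ and
\begin{equation}\label{eq:limit}
\lim_{\min_j d_j\to\infty}N\cA(V_{\bd,\bn}\otimes\bbC^r)^2\ =\ \rho_{D,r}.
\end{equation}
\end{theo}

The degrees may grow at unrelated speeds, and all that survives of $m$ and $\bn$ is the number $D$. For example, $\Sym^d(\bbC^3)$ and $\Sym^{d_1}(\bbC^2)\otimes\Sym^{d_2}(\bbC^2)$ have the same limit.

The closest analogue we know is the thermodynamic limit of the quartic Abrikosov energy in the plane \cite{AS}. In our problem the constraint must hold at every point, so no exceptional set can be discarded when local solutions are glued. The gluing follows the general idea of approximately holomorphic sections \cite{Do} and uses the random ball partitions of \cite{CCGGP}.

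\subsection{Symmetric tensors}

Over the reals the ratio for binary forms is known exactly \cite{AKU}. Over the complex numbers it is not. The number $-\log_2\cA(\Sym^d(\bbC^2))^2$ is the largest geometric entanglement of a symmetric state of $d$ qubits. It is at most $\log_2(d+1)$ and has been studied numerically in \cite{AMM,MGBBB}. Estimates for random states \cite{FK,KT} come within $\log_2\ln d+O(1)$ of this bound, and \cite{RW} comes within $\log_2(16/\pi)\approx2.35$. We improve both sides.

\begin{theo}\label{thm:sym}
For all $d,n\geq2$,
\begin{equation}\label{eq:beta}
\cA(\Sym^d(\bbC^n))^{-2}\ \leq\ (n-1)\binom{d+n-1}{d}\int_0^1s\left(\frac{d-s}{d-1}\right)^{d-1}(1-s)^{n-2}\dd s,
\end{equation}
with equality when $d=2$. The limits in Theorem~\ref{thm:limit} satisfy
\begin{equation}\label{eq:numbers}
\frac ne\ \leq\ \rho_{n-1,1}\ \leq\ 24\,n\ln(5n)
\qquad\text{and}\qquad
1.392<\frac1{e-2}\ \leq\ \rho_{1,1}\ <\ 1.462.
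\end{equation}
In particular, $\sqrt d\,\cA(\Sym^d(\bbC^2))$ converges to a number between $1.179$ and $1.210$.
\end{theo}

Hence the largest geometric entanglement of a symmetric state of $d$ qubits is
\[
\log_2(d+1)-c_0+o(1)\qquad\text{for a constant}\quad 0.477<c_0<0.548.
\]

\begin{remark}
The order $n$ in the lower bound of \eqref{eq:numbers} needs only Cauchy's estimate for the gradient. The constant $1/(e-2)$ uses the sharp gradient estimate of Proposition~\ref{prop:gradient}. The bound $1.462$ comes from the hexagonal lattice. We expect this lattice to be optimal, but we do not prove it, and we do not find the exact value of any single $\rho_{D,r}$.
\end{remark}

\subsection{Systems of forms}

The lower bound in \eqref{eq:KT} also holds for $V_{\bd,\bn}\otimes\bbC^r$. It is attained exactly when there are $r$ forms with $\sum_i|f_i|^2=\prod_j|x^j|^{2d_j}$. Comparing the ranks of these Hermitian forms shows that this requires $r\geq N$; see \cite{Ru} for $m=1$. We show that a number of forms independent of the degrees already comes very close, and that the error is governed by sphere packings.

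Let $\gamma_{2D}$ be the \emph{Hermite constant}, the largest squared minimal distance of a lattice of covolume one in $\bbR^{2D}$. Following Cohn and Elkies \cite{CE}, call $\gamma>0$ \emph{admissible} in $\bbR^{2D}$ if there is a real radial Schwartz function $g$ with
\begin{equation}\label{eq:CE}
g(0)=\widehat g(0)=1,\qquad \widehat g\geq0,\qquad g(x)\leq0\ \text{ for }|x|^2\geq\gamma,
\end{equation}
where $\widehat g(\xi)=\int g(x)e^{-2\pi i\langle x,\xi\rangle}\dd x$. Admissible numbers exist in every dimension: take a suitable dilate of $(1-|x|^2/D)e^{-\pi|x|^2}$. Viazovska \cite{Vi} proved that $2$ is admissible in $\bbR^8$. Cohn, Kumar, Miller, Radchenko and Viazovska \cite{CKMRV} proved that $4$ is admissible in $\bbR^{24}$. These numbers are $\gamma_8$ and $\gamma_{24}$, attained by the $E_8$ and Leech lattices.

\begin{theo}\label{thm:systems}
Let $D\geq1$ and let $\gamma$ be admissible in $\bbR^{2D}$. There are $c,C>0$, depending only on $D$ and $\gamma$, such that for all $r\geq1$
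\begin{equation}\label{eq:systems}
c\,r^{-3}\exp\Big(-\frac\pi2\gamma\, r^{1/D}\Big)\ \leq\ \rho_{D,r}-1\ \leq\ C\exp\Big(-\frac\pi2\gamma_{2D}\,r^{1/D}\Big).
\end{equation}
In particular, as $r\to\infty$,
\begin{equation}\label{eq:E8}
\ln(\rho_{4,r}-1)=-\pi r^{1/4}+O(\ln r),\qquad
\ln(\rho_{12,r}-1)=-2\pi r^{1/12}+O(\ln r).
\end{equation}
\end{theo}

For example, take forms in five variables and let the degree tend to infinity. The least number of forms for which the limit \eqref{eq:limit} is at most $1+\varepsilon$ is asymptotic to $(\pi^{-1}\ln(1/\varepsilon))^4$ as $\varepsilon\to0$. In the plane, $\gamma_2=2/\sqrt3$, and $1.155$ is admissible by the computations in \cite{CE}. So for binary forms and all large $r$,
\[
e^{-1.815\,r}\ \leq\ \rho_{1,r}-1\ \leq\ e^{-1.813\,r}.
\]

The lower bound in \eqref{eq:systems} combines the method of \cite{CE} with a known Fourier identity (Lemma~\ref{lem:fourier}). Versions of this identity underlie the bounds of Price and Hofstetter for radar ambiguity functions \cite{PH} and of Shor and Laflamme for quantum codes \cite{SL}. Burchards \cite{Bu} used it to derive bounds of Cohn--Elkies type for the distance of bosonic codes.

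\subsection*{Organization}

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:upper} contains the upper bounds on $\rho_{D,r}$. Section~\ref{sec:lower} contains \eqref{eq:beta} and the lower bound in \eqref{eq:systems}. In Section~\ref{sec:limit} we prove \eqref{eq:limit} and assemble the three theorems. Two computations are deferred to the appendix.

\section{Preliminaries}\label{sec:prelim}

Here we restate the problem for polynomials and collect what we need about entire functions. We write $z\cdot\bar w=\sum_iz_i\bar w_i$ and $\omega(z,w)=\operatorname{Im}(z\cdot\bar w)$.

\subsection{Tensors and polynomial maps}

Let $\bbS$ be the product of the unit spheres of $\bbC^{n_1},\dots,\bbC^{n_m}$, with uniform probability measure $\mu$. A tensor in $V_{\bd,\bn}\otimes\bbC^r$ is the same as a polynomial map $f(x^1,\dots,x^m)$ with values in $\bbC^r$ that is homogeneous of degree $d_j$ in $x^j$. Its norms are
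\[
\|f\|_\infty=\max_{\bbS}|f|,\qquad \|f\|^2=N\int_\bbS|f|^2\dd\mu;
\]
see \cite[Sects.~2.1 and 4]{KT}. Therefore
\begin{equation}\label{eq:mean}
\beta_\bd\ :=\ \frac1{N\cA(V_{\bd,\bn}\otimes\bbC^r)^2}\ =\ \max_{\|f\|_\infty\leq1}\int_\bbS|f|^2\dd\mu.
\end{equation}
Every such $f$ satisfies the reproducing formula
\begin{equation}\label{eq:kernel}
f(x)=\int_\bbS K(x,y)f(y)\dd\mu(y),\qquad K(x,y):=N\prod_{j=1}^m\big(x^j\cdot\overline{y^j}\big)^{d_j}.
\end{equation}

For $x\in\bbS$ with all $x^j_1\neq0$, define $z(x)=(z^1,\dots,z^m)\in\bbC^D$ by requiring $x^j$ to be proportional to $(1,\sqrt{\pi/d_j}\,z^j)$. Let $\widetilde f(z)$ be the value of $f$ at these $m$ vectors. Every polynomial map of degree at most $d_j$ in each $z^j$ arises in this way, and for $z=z(x)$
\begin{equation}\label{eq:chart}
|f(x)|^2=|\widetilde f(z)|^2w_\bd(z),\qquad w_\bd(z):=\prod_{j=1}^m\Big(1+\frac{\pi|z^j|^2}{d_j}\Big)^{-d_j}.
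\end{equation}
The weight $w_\bd$ is non-increasing in each $d_j$ and tends locally uniformly to $e^{-\pi|z|^2}$ as $\min_jd_j\to\infty$. In particular, $\|f\|_\infty\leq1$ implies $\widetilde f\in\cF_{D,r}$.

\subsection{The Fock space}

The \emph{Fock space} $\cH$ is the Hilbert space of scalar entire functions on $\bbC^D$ with inner product $\langle F,G\rangle=\int F\overline Ge^{-\pi|z|^2}\dd z$; see \cite[Ch.~1]{Fo}. Its reproducing kernel is $k_w(z)=e^{\pi z\cdot\bar w}$. The unitary operators
\[
(W_aF)(z)\ :=\ e^{\pi z\cdot\bar a-\pi|a|^2/2}F(z-a),\qquad a\in\bbC^D,
\]
make sense for all entire maps and satisfy
\begin{equation}\label{eq:weyl}
Q_{W_aF}(z)=Q_F(z-a),\qquad W_aW_b=e^{-\pi i\omega(a,b)}W_{a+b}.
\end{equation}
The formula $F(w)=\langle F,k_w\rangle$ remains valid whenever $Q_F$ is bounded, by the mean value property of $W_{-w}F$.

The set $\cF_{D,r}$ is convex and invariant under all $W_a$. By Montel's theorem it is compact for locally uniform convergence. So for a probability measure $\nu$ on $\bbC^D$ we may define
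\[
b(\nu)\ :=\ \max_{F\in\cF_{D,r}}\int Q_F\dd\nu.
\]
Let $\nu_R$ be the uniform probability measure on $B_R$.

\begin{lem}\label{lem:average}
The limit \eqref{eq:rho} exists, and $b(\nu)\geq1/\rho_{D,r}$ for every probability measure $\nu$.
\end{lem}

\begin{proof}
By \eqref{eq:weyl}, $b$ is invariant under translations, so $b(\nu_R*\nu)\leq b(\nu)$. As $R\to\infty$, the total variation distance between $\nu_R*\nu$ and $\nu_R$ tends to zero by dominated convergence. Hence $\limsup_Rb(\nu_R)\leq b(\nu)$. Taking $\nu=\nu_{R'}$ shows that $b(\nu_R)$ converges to its infimum.
\end{proof}

We use the Fourier transform in the form $\widehat u(\xi)=\int u(z)e^{2\pi i\omega(z,\xi)}\dd z$. On radial functions it agrees with the one in \eqref{eq:CE}. The next lemma is standard, and the appendix contains a proof in our normalization.

\begin{lem}\label{lem:fourier}
Let $G=(G_1,\dots,G_r)$ with all $G_i\in\cH$, and put $A(\xi):=e^{\pi|\xi|^2}|\widehat{Q_G}(\xi)|^2$. Then $A$ is integrable and $A\leq r\widehat A$ everywhere.
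\end{lem}

\section{Upper bounds}\label{sec:upper}

All our upper bounds come from maps $F\neq0$ for which $Q_F$ is periodic with respect to a lattice. By \eqref{eq:rho}, $\rho_{D,r}$ is then at most the maximum of $Q_F$ divided by its mean.

\subsection{Theta functions}

Call a lattice $\Lambda\subset\bbC^D$ \emph{integral} if $\omega$ takes integer values on $\Lambda\times\Lambda$. A \emph{sign function} for $\Lambda$ is a map $\alpha:\Lambda\to\{\pm1\}$ with
\[
\alpha(\lambda+\lambda')=(-1)^{\omega(\lambda,\lambda')}\alpha(\lambda)\alpha(\lambda').
\]
One always exists: given a basis $(b_i)$, send $\sum_ik_ib_i$ to $(-1)^{\sum_{i<j}k_ik_j\omega(b_i,b_j)}$. The following is the classical formula for the reproducing kernel of a space of theta functions.

\begin{prop}\label{prop:theta}
Let $\Lambda$ be an integral lattice of covolume $v$ with sign function $\alpha$. Then $v$ is an integer, and there is an entire map $F:\bbC^D\to\bbC^v$ such that $Q_F$ equals
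\[
S_\Lambda(z)\ :=\ \sum_{\lambda\in\Lambda}\alpha(\lambda)e^{-\pi|\lambda|^2/2}e^{2\pi i\omega(z,\lambda)}
\]
and $Q_G$ is $\Lambda$-periodic for every linear combination $G$ of the components of $F$. The mean of $S_\Lambda$ is one, and hence $\rho_{D,r}\leq\max S_\Lambda$ for all $r\geq v$.
\end{prop}

\begin{proof}
By \eqref{eq:weyl}, the operators $U_\lambda=\alpha(\lambda)W_\lambda$ form a representation of $\Lambda$. Let $\Theta$ be the Hilbert space of entire functions fixed by all of them, with the inner product $\int G\overline{G'}e^{-\pi|z|^2}\dd z$ taken over a fundamental cell. The series $K_w=\sum_\lambda U_\lambda k_w$ converges locally uniformly to an element of $\Theta$. For $G\in\Theta$, unfolding the sum turns the inner product of $G$ and $K_w$ into $\langle G,k_w\rangle=G(w)$. So $K_w$ is the reproducing kernel of $\Theta$, and an orthonormal basis $(F_i)$ satisfies
\[
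\sum_iQ_{F_i}(z)\ =\ K_z(z)e^{-\pi|z|^2}\ =\ S_\Lambda(z).
\]
The terms of $S_\Lambda$ with $\lambda\neq0$ are multiples of nontrivial characters of $\bbC^D/\Lambda$, so the mean is one. Integration over a cell gives $\dim\Theta=v$.
\end{proof}

\subsection{Upper bounds for a single form}

The first bound uses a single theta function, and the second uses a Gaussian combination of theta functions.

\begin{prop}\label{prop:hex}
We have $\rho_{1,1}<1.462$.
\end{prop}

\begin{prop}\label{prop:DlogD}
For all $D\geq1$ we have $\rho_{D,1}\leq12+24D\ln(5D)$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:hex}]
The hexagonal lattice of covolume one is integral. In its usual basis, the point with coordinates $(j,k)$ has squared length $\frac2{\sqrt3}(j^2+jk+k^2)$, and $(-1)^{j^2+jk+k^2}$ is a sign function. By Proposition~\ref{prop:theta} it suffices to show that
\begin{equation}\label{eq:hex}
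\sum_{j,k\in\bbZ}\big(-e^{-\pi/\sqrt3}\big)^{j^2+jk+k^2}e^{i(jx+ky)}\ <\ 1.462\qquad\text{for all }x,y\in\bbR.
\end{equation}
This is checked in the appendix.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:DlogD}]
Take $\Lambda=\sqrt D\,\bbZ[i]^D$. Then
\[
S_\Lambda\ \leq\ \Big(\sum_{j\in\bbZ}e^{-\pi Dj^2/2}\Big)^{2D}\ \leq\ \exp\big(4.2\,De^{-\pi D/2}\big)\ <\ 3.
\]
Let $G$ be a combination of the functions $F_i$ of Proposition~\ref{prop:theta} with independent standard complex Gaussian coefficients. Each $Q_G(z)$ is exponentially distributed with expectation $S_\Lambda(z)$. So the mean of $Q_G$ has expectation one.

Let $M=\max Q_G$. Cauchy's estimate on circles of radius $1/\sqrt\pi$ bounds the directional derivatives of $G$ at the origin by $\sqrt{\pi eM}\leq3\sqrt M$. Applying this to every $W_aG$ shows that $\sqrt{Q_G}$ is $3\sqrt M$-Lipschitz. The grid $\frac1{5D}\Lambda$ has $(5D)^{2D}$ points modulo $\Lambda$ and covering radius $\sqrt2/10<1/6$. Thus $M$ is at most four times the maximum of $Q_G$ on the grid, and the union bound gives
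\[
\mathbb E\,M\ \leq\ 4\int_0^\infty\min\big\{1,(5D)^{2D}e^{-t/3}\big\}\dd t\ =\ 12+24D\ln(5D).
\]
Hence for some $G\neq0$ the quotient of $M$ by the mean of $Q_G$ is at most this number.
\end{proof}

\subsection{Upper bounds for systems of forms}

A densest lattice need not be integral, but a large dilate of it becomes integral after a small deformation.

\begin{prop}\label{prop:hermite}
For each $D\geq1$ there is $C>0$ such that $\rho_{D,r}\leq1+C\exp(-\frac\pi2\gamma_{2D}r^{1/D})$ for all $r\geq1$.
\end{prop}

\begin{proof}
Since $\rho_{D,r}\leq\rho_{D,1}<\infty$, we may assume that $r$ is large. Identify $\bbC^D$ with $\bbR^{2D}$, and let $J$ be the matrix of $\omega$. Let $B_0\bbZ^{2D}$ be a lattice of covolume one and squared minimal distance $\gamma_{2D}$.

The map $B\mapsto B^{\mathsf T}JB$ is a submersion from invertible matrices to skew-symmetric matrices. For large $t$, round the entries of $tB_0^{\mathsf T}JB_0$ to obtain a skew-symmetric integer matrix. By the implicit function theorem, the rounded matrix equals $tB^{\mathsf T}JB$ for some $B=B_0+O(1/t)$. So $\Lambda=\sqrt t\,B\bbZ^{2D}$ is integral. For a constant $C_0$ independent of $t$, its covolume is at most $(t+C_0)^D$, and
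\[
t|Bk|^2\ \geq\ (t-C_0)|B_0k|^2\qquad\text{for all }k\in\bbZ^{2D}.
\]
With $t=r^{1/D}-C_0$, Proposition~\ref{prop:theta} gives
\[
\rho_{D,r}-1\ \leq\ \sum_{k\neq0}\exp\Big(-\frac\pi2\big(r^{1/D}-2C_0\big)|B_0k|^2\Big)\ \leq\ C\exp\Big(-\frac\pi2\gamma_{2D}r^{1/D}\Big).\qedhere
\]
\end{proof}

\section{Lower bounds}\label{sec:lower}

We give two independent arguments. The first applies to a single form of any degree $d\geq2$, and the second applies to the limit problem for any $r$.

\subsection{Lower bounds for symmetric tensors}

Let $d,n\geq2$, let $f\in\Sym^d(\bbC^n)$ satisfy $\|f\|_\infty=1$, and put $Q=|f|^2$ on the unit sphere $\bbS$. We compare $f$ with the monomial $\kappa x_1^{d-1}x_2$, where $\kappa^2=d^d/(d-1)^{d-1}$. At the point $(\cos\theta,\sin\theta)$ its squared modulus is
\[
q(s)\ :=\ s\left(\frac{d-s}{d-1}\right)^{d-1},\qquad s=d\sin^2\theta.
\]
We have $q(0)=0$, $q(1)=1$ and
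\begin{equation}\label{eq:qprime}
\frac{q'(s)}{q(s)}\ =\ \frac{d(1-s)}{s(d-s)}.
\end{equation}
So $q$ is an increasing bijection of $[0,1]$, and $Q(x)=q(s(x))$ defines a function $s:\bbS\to[0,1]$. The first proposition below is a complex counterpart of the Bernstein--Szeg\H o inequality.

\begin{prop}\label{prop:gradient}
Wherever $f\neq0$, the spherical gradient satisfies
\[
|\nabla\ln Q|\ \leq\ \frac{2d(1-s)}{\sqrt{s(d-s)}}.
\]
\end{prop}

\begin{prop}\label{prop:tail}
For $0<t<1$ we have $\mu\{Q>q(t)\}\leq(1-t)^{n-1}$. Consequently, \eqref{eq:beta} holds.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:gradient}]
Fix a point $x$ at which the gradient is nonzero. Then $0<s(x)<1$. Let $v$ be the unit vector in the direction of the gradient. Since $Q$ is invariant under multiplication by phases, $v$ is Hermitian-orthogonal to $x$. Write $s(x)=d\sin^2\theta$ with $0<\theta<\pi/2$, and put
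\[
e_1=\cos\theta\,x-\sin\theta\,v,\qquad e_2=\sin\theta\,x+\cos\theta\,v,\qquad p(\zeta)=\kappa^{-1}f(e_1+\zeta e_2).
\]
Let $\tau=(d-1)^{-1/2}$. For $|\zeta|\leq\tau$ we have $|p(\zeta)|\leq\kappa^{-1}(1+\tau^2)^{d/2}=\tau$. Moreover $\tan\theta<\tau$, and the equation $Q(x)=q(s(x))$ says that $|p(\tan\theta)|=\tan\theta$. The Schwarz--Pick lemma on the disc of radius $\tau$ therefore gives $|p'(\tan\theta)|\leq1$.

The curve $\cos t\,e_1+\sin t\,e_2$ passes through $x$ with velocity $v$ at $t=\theta$. Along it, $Q=\kappa^2|p(\tan t)|^2\cos^{2d}t$. Hence
\[
|\nabla\ln Q(x)|\ \leq\ \frac2{\tan\theta\cos^2\theta}-2d\tan\theta\ =\ \frac{2(1-d\sin^2\theta)}{\sin\theta\cos\theta}\ =\ \frac{2d(1-s)}{\sqrt{s(d-s)}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tail}]
Off the zeros of $f$, the function $\ln|f|^2$ is harmonic on $\bbC^n$. The extension of $\ln Q$ that is homogeneous of degree zero is $\ln|f|^2-2d\ln|x|$. So the spherical Laplacian of $\ln Q$ equals $-4d(n-1)$ there.

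Let $\varphi\geq0$ be smooth with compact support in $(0,1)$, and put $\psi(t)=\int_0^t\varphi$. Then $\psi(s)$ is smooth on $\bbS$ and vanishes near the zeros of $f$. Green's formula, \eqref{eq:qprime} and Proposition~\ref{prop:gradient} give
\[
4d(n-1)\int\psi(s)\dd\mu\ =\ \int\varphi(s)\frac{q(s)}{q'(s)}|\nabla\ln Q|^2\dd\mu\ \leq\ 4d\int(1-s)\varphi(s)\dd\mu.
\]
In terms of $H(t)=\mu\{s>t\}$, this says that $(n-1)H\leq-(1-t)H'$ as distributions on $(0,1)$. Thus the right-continuous function $H(t)/(1-t)^{n-1}$ is non-increasing. Its limit at $0$ is at most one, which proves the first claim. It follows that
\[
\int Q\dd\mu\ =\ \int_0^1q'(t)H(t)\dd t\ \leq\ \int_0^1q'(t)(1-t)^{n-1}\dd t.
\]
Integration by parts and \eqref{eq:mean} now give \eqref{eq:beta}.
\end{proof}

\subsection{Lower bounds for systems of forms}

If $Q_F$ is very close to a constant, then after localization the function $A$ of Lemma~\ref{lem:fourier} nearly vanishes on a large ball, apart from a narrow peak at the origin. A function satisfying \eqref{eq:CE} limits the radius of such a ball.

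\begin{prop}\label{prop:LP}
If $\gamma$ is admissible in $\bbR^{2D}$, there is $c>0$ such that $\rho_{D,r}-1\geq c\,r^{-3}\exp(-\frac\pi2\gamma r^{1/D})$ for all $r\geq1$.
\end{prop}

\begin{proof}
Fix $g$ as in \eqref{eq:CE}. All constants below depend only on $D$, $\gamma$ and $g$. Put $t=r^{1/D}\geq1$ and $\varepsilon=1-1/\rho_{D,r}$. Since $\rho_{D,r}-1\geq\varepsilon$, it suffices to bound $\varepsilon$ from below, and we may assume that $\varepsilon\leq1/5$.

First, we localize. Let $0<\tau\leq\min\{1/2,\gamma\}$, and consider the probability density $p(z)=\tau^De^{-\pi\tau|z|^2}$. For $F\in\cF_{D,r}$, the entire map $G(z)=\tau^{D/2}F(\sqrt{1-\tau}\,z)$ satisfies
\[
Q_G(z)\ =\ Q_F(\sqrt{1-\tau}\,z)\,p(z)\ \leq\ p(z).
\]
In particular its components lie in $\cH$. By Lemma~\ref{lem:average} we can choose $F$ with $\int Q_G\geq1-\varepsilon$. Then $\int|p-Q_G|\leq\varepsilon$, so $|\widehat{Q_G}(\xi)-e^{-\pi|\xi|^2/\tau}|\leq\varepsilon$ for all $\xi$. The function $A$ of Lemma~\ref{lem:fourier} therefore satisfies
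\begin{equation}\label{eq:A}
A(\xi)\geq\frac14\ \text{ if }|\xi|^2\leq\frac\tau{10},\qquad
A(\xi)\leq2e^{-\pi|\xi|^2/\tau}+2\varepsilon^2e^{\pi|\xi|^2}\ \text{ for all }\xi.
\end{equation}

Second, we test $A$ against $g$. Let $a^2=t+1$, so that $a^{2D}/r\geq1+1/t$. Parseval's formula, $\widehat g\geq0$ and Lemma~\ref{lem:fourier} give
\[
\int g(\xi/a)A(\xi)\dd\xi\ =\ a^{2D}\int\widehat g(a\xi)\widehat A(\xi)\dd\xi\ \geq\ \Big(1+\frac1t\Big)\int\widehat g(a\xi)A(\xi)\dd\xi.
\]
In other words, $\int hA\geq0$ for $h(\xi)=g(\xi/a)-(1+1/t)\widehat g(a\xi)$. Outside the ball $\Omega=\{|\xi|^2\leq\gamma(t+1)\}$ we have $h\leq0$. Also $g\leq\int\widehat g=1$, and $\widehat g(\xi)\geq1-L|\xi|^2$ for some $L>0$, because $\widehat g$ is even with bounded second derivatives. Hence $h(\xi)\leq-1/t+4Lt|\xi|^2$ everywhere, and
\begin{equation}\label{eq:moment}
\int_\Omega A(\xi)\dd\xi\ \leq\ 4Lt^2\int_\Omega|\xi|^2A(\xi)\dd\xi.
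\end{equation}

Finally, inserting \eqref{eq:A} in \eqref{eq:moment} gives
\[
\tau^D\ \leq\ C_1t^2\big(\tau^{D+1}+\varepsilon^2t^{D+1}e^{\pi\gamma t}\big).
\]
Choose $\tau=t^{-2}\min\{1/2,\gamma,1/(2C_1)\}$. The first term on the right is then at most $\tau^D/2$, so
\[
\varepsilon^2\ \geq\ c_1t^{-3D-3}e^{-\pi\gamma t}\ \geq\ c_1r^{-6}e^{-\pi\gamma t}.\qedhere
\]
\end{proof}

\section{The limit for large degrees}\label{sec:limit}

In this section $m$, $\bn$ and $r$ are fixed, $\beta:=1/\rho_{D,r}$, and limits are taken as $\min_jd_j\to\infty$. By \eqref{eq:mean}, formula \eqref{eq:limit} amounts to the following two statements.

\begin{prop}\label{prop:limsup}
We have $\limsup\beta_\bd\leq\beta$.
\end{prop}

\begin{prop}\label{prop:liminf}
We have $\liminf\beta_\bd\geq\beta$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:limsup}]
Let $\|f\|_\infty\leq1$, and let $U$ be Haar distributed in $U(n_1)\times\dots\times U(n_m)$. For each $x\in\bbS$ the point $Ux$ has law $\mu$, and $\widetilde{f\circ U}\in\cF_{D,r}$. So \eqref{eq:chart} gives
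\[
\int|f|^2\dd\mu\ =\ \mathbb E_U\int\big|\widetilde{f\circ U}\big|^2w_\bd\dd\nu_R\ \leq\ b(\nu_R)\max_{|z|\leq R}w_\bd(z)e^{\pi|z|^2}.
\]
Let first the degrees and then $R$ tend to infinity.
\end{proof}

For the other direction we use the unitarily invariant pseudometric on $\bbS$ given by
\[
\dist(x,y)^2\ :=\ \frac1\pi\sum_{j=1}^md_j\theta_j^2,\qquad\theta_j:=\arccos\big|x^j\cdot\overline{y^j}\big|.
\]
Let $B(x,R)$ denote its open balls and $v(R)$ their measure. For fixed $x$ and uniform $y$, the angles $\theta_j$ are independent, and $\sin^2\theta_j$ has distribution function $t^{n_j-1}$. Rescaling $\theta_j$ by $\sqrt{d_j/\pi}$ shows that
\begin{equation}\label{eq:volume}
v(R)/v(R')\ \longrightarrow\ (R/R')^{2D}\qquad\text{for fixed }R,R'>0.
\end{equation}
Since $\cos\theta\leq e^{-\theta^2/2}$ on $[0,\pi/2]$ and $te^{-\pi t^2/4}\leq1$, we have $\dist(x,y)\prod_j\cos^{d_j/2}\theta_j\leq1$. Hence the kernel in \eqref{eq:kernel} satisfies
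\begin{equation}\label{eq:firstmoment}
\int|K(x,y)|\dist(x,y)\dd\mu(y)\ \leq\ N\prod_{j=1}^m\mathbb E\cos^{d_j/2}\theta_j\ =\ \prod_{j=1}^m\prod_{i=1}^{n_j-1}\frac{d_j+i}{d_j/4+i}\ \leq\ 4^D.
\end{equation}

The next lemma supplies the local pieces.

\begin{lem}\label{lem:local}
Fix $R,\varepsilon>0$. If $\min_jd_j$ is large enough, then for every measurable set $E\subset\bbS$ contained in a ball of radius $R$ there is $f\in V_{\bd,\bn}\otimes\bbC^r$ with $\|f\|_\infty\leq1$ and $\int_E|f|^2\dd\mu\geq(\beta-\varepsilon)\mu(E)$.
\end{lem}

\begin{proof}
For $F\in\cF_{D,r}$, the averages of $F(e^{i\theta}z)$ against the Fej\'er kernels are polynomial maps in $\cF_{D,r}$, and they converge locally uniformly to $F$. By compactness there is a finite set $\mathcal P\subset\cF_{D,r}$ of polynomial maps such that every $Q_F$ with $F\in\cF_{D,r}$ is within $\varepsilon/2$ on $B_{2R}$ of some $Q_P$ with $P\in\mathcal P$.

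For large degrees, each $P\in\mathcal P$ equals $\widetilde{f_P}$ for some $f_P\in V_{\bd,\bn}\otimes\bbC^r$, and $\|f_P\|_\infty^2=\sup|P|^2w_\bd$. By the monotonicity of $w_\bd$, the functions $|P|^2w_\bd$ tend to zero at infinity uniformly over all large degrees. They also converge locally uniformly to $Q_P\leq1$. So for large degrees $\|f_P\|^2_\infty\leq1+\varepsilon/2$ for all $P\in\mathcal P$. We require in addition that all $d_j\geq\pi R^2$. These conditions do not involve $E$.

We may assume that $\mu(E)>0$ and, by unitary invariance, that the ball is centered at a point with $z=0$. On this ball all $\theta_j\leq1$, so $\tan\theta_j\leq2\theta_j$ and $z(x)\in B_{2R}$. Let $\nu$ be the law of $z(x)$ for $x$ uniform in $E$. Lemma~\ref{lem:average} gives $P\in\mathcal P$ with $\int Q_P\dd\nu\geq\beta-\varepsilon/2$. Since $w_\bd\geq e^{-\pi|z|^2}$, the map $f=f_P/\sqrt{1+\varepsilon/2}$ has the required properties.
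\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:liminf}]
Fix $0<\varepsilon<\beta/2$ and put $L=2\cdot4^D/\varepsilon$. By \eqref{eq:volume} we can fix $R>L$ such that $v(R-L)/v(R+L)\geq1-\varepsilon$ for all large degrees.

Draw independent uniform points $x_1,x_2,\dots$ in $\bbS$, and set
\[
E_i\ :=\ B(x_i,R)\setminus\bigcup_{k<i}B(x_k,R).
\]
Almost surely the points are dense, so finitely many of these sets partition $\bbS$. Call $x$ \emph{good} if $B(x,L)$ lies in a single $E_i$. For fixed $x$, the first $x_i$ that falls in $B(x,R+L)$ is uniform in that ball. If it falls in $B(x,R-L)$, then $x$ is good. So the expected measure of the good points is at least $1-\varepsilon$. Fix a finite partition for which this measure is at least $1-\varepsilon$.

Let $f_i$ be given by Lemma~\ref{lem:local} for $E_i$, and define
\[
\chi_i(x):=\min\Big\{1,\frac{\dist(x,\bbS\setminus E_i)}L\Big\},\qquad
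u:=\sum_i\chi_if_i,\qquad f(x):=\int K(x,y)u(y)\dd\mu(y).
\]
Each $\chi_i$ vanishes outside $E_i$ and equals one at the good points of $E_i$. Hence $|u|\leq1$ and $\int|u|^2\dd\mu\geq\beta-2\varepsilon$.

The map $f$ belongs to $V_{\bd,\bn}\otimes\bbC^r$. Applying \eqref{eq:kernel} to each $f_i$ gives
\[
f(x)-u(x)\ =\ \int K(x,y)\sum_i\big(\chi_i(y)-\chi_i(x)\big)f_i(y)\dd\mu(y).
\]
At most two terms of the sum are nonzero, and each has norm at most $\dist(x,y)/L$. By \eqref{eq:firstmoment}, $|f-u|\leq2\cdot4^D/L=\varepsilon$ on all of $\bbS$. Therefore, for all large degrees,
\[
\sqrt{\beta_\bd}\ \geq\ \frac{\sqrt{\beta-2\varepsilon}-\varepsilon}{1+\varepsilon}.
\]
Letting $\varepsilon\to0$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:limit}, \ref{thm:sym} and \ref{thm:systems}]
Propositions~\ref{prop:hermite} and \ref{prop:LP} give \eqref{eq:systems}, and in particular $1<\rho_{D,r}<\infty$. Together with the functions of \cite{Vi,CKMRV} they give \eqref{eq:E8}. Propositions~\ref{prop:limsup} and \ref{prop:liminf} give \eqref{eq:limit}.

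Inequality \eqref{eq:beta} is Proposition~\ref{prop:tail}. For $d=2$ its right-hand side equals $n$, which the identity matrix attains. Since $q(s)\leq se^{1-s}\leq es$, the right-hand side is always at most $Ne/n$, and for $n=2$ it is at most $N\int_0^1se^{1-s}\dd s=N(e-2)$. With \eqref{eq:limit}, this proves the lower bounds in \eqref{eq:numbers}. The upper bounds follow from Propositions~\ref{prop:h ex} and \ref{prop:DlogD}.
\end{proof}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:fourier}}

We use two identities for functions in $\cH$:
\begin{align}
\int F_1(z)\overline{F_2(z)}e^{-\pi|z|^2}e^{2\pi i\omega(z,\xi)}\dd z\ &=\ e^{-\pi|\xi|^2/2}\langle W_\xi F_1,F_2\rangle,\label{eq:husimi}\\
\int\langle W_aF_1,F_2\rangle\overline{\langle W_aF_3,F_4\rangle}\dd a\ &=\ \langle F_1,F_3\rangle\overline{\langle F_2,F_4\rangle}.\label{eq:moyal}
\end{align}
For $F_1=k_u$ and $F_2=k_v$, both sides of \eqref{eq:husimi} equal $e^{\pi(v-\xi)\cdot\overline{(u+\xi)}}$, and the kernels span a dense subspace of $\cH$. Formula \eqref{eq:moyal} is Moyal's orthogonality relation \cite[Ch.~1]{Fo}.

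By \eqref{eq:husimi}, $A(a)=|\sum_j\langle W_aG_j,G_j\rangle|^2$, which is integrable by \eqref{eq:moyal}. By \eqref{eq:weyl},
\[
\langle W_aW_\xi G_k,W_\xi G_k\rangle\ =\ e^{-2\pi i\omega(a,\xi)}\langle W_aG_k,G_k\rangle.
\]
Applying \eqref{eq:moyal} with $F_1=F_2=G_j$ and $F_3=F_4=W_\xi G_k$, and then the Cauchy--Schwarz inequality, we obtain
\[
\widehat A(\xi)\ =\ \sum_{j,k=1}^r|\langle G_j,W_\xi G_k\rangle|^2\ \geq\ \sum_{j=1}^r|\langle G_j,W_\xi G_j\rangle|^2\ \geq\ \frac1rA(\xi).
\]

\subsection{Proof of \eqref{eq:hex}}

Put $\eta=e^{-\pi/\sqrt3}=0.16303\ldots$, and let $P_\ell$ be the sum of $e^{i(jx+ky)}$ over the solutions of $j^2+jk+k^2=\ell$. For $\ell\geq1$ there are at most $6\ell$ solutions, and the only values $1\leq\ell<7$ that occur are $1$, $3$ and $4$. Since $\sum_{\ell\geq7}6\ell\eta^\ell<0.0002$, the sum in \eqref{eq:hex} is at most
\[
1-\eta P_1-\eta^3P_3+\eta^4P_4+0.0002.
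\]
Let $\sigma=1+e^{ix}+e^{iy}$ and $u=|\sigma|^2\in[0,9]$. Then
\[
P_1=u-3,\qquad P_4=\big|\sigma^2-2e^{i(x+y)}\bar\sigma\big|^2-3\ \leq\ 25u-3.
\]
The identity $P_1^2=6+2P_1+2P_3+P_4$ now gives $P_3\geq6-16.5u$. So the sum is at most
\[
1+3\eta-6\eta^3-3\eta^4-u\big(\eta-16.5\eta^3-25\eta^4\big)+0.0002.
\]
Here $\eta-16.5\eta^3-25\eta^4>0.07$ and $1+3\eta-6\eta^3-3\eta^4<1.4611$, which proves \eqref{eq:hex}.

\end{document}
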